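# Spectral asymptotics of a balancing domain decomposition method with edge moments for an elliptic optimal control problem with HDG discretizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We locate the eigenvalues of the balancing domain decomposition by constraints (BDDC) operator for a hybridizable discontinuous Galerkin (HDG) discretization of a two-dimensional elliptic optimal control problem. The HDG degree is at least one and the stabilization is bounded above and below. The subdomains are shape-regular convex polygons, at most two of which meet at any boundary point. The primal constraints are between $m$ and $2m$ polynomial moments per edge. The mesh size $h$, the subdomain size $H$, the regularization parameter $\beta\in(0,1]$ and $m$ enter our estimates only through $L=\log_+(\min\{H/m^2,\beta^{1/4}\}/h)$. The square roots of the eigenvalues lie within a bounded distance of explicit multiples of $L$, determined by the angles at the cross points. For square subdomains the spectral radius is $16\pi^{-4}L^2+O(1+L)$, so it stays bounded exactly when $m\gtrsim\sqrt{H/h}$ or $\beta\lesssim h^4$. GMRES in the energy inner product reaches a tolerance $\epsilon$ in $O((1+L)\log(2/\epsilon))$ iterations, with no smallness condition on $H$.

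## 1. Introduction

BDDC was introduced by Dohrmann [7]. For symmetric elliptic problems its condition number is at most $C(1+\log(H/h))^2$ [13]. This bound has been extended to HDG methods [17] and to polytopal hybrid methods [2]. Lower bounds of the same order are known for substructuring methods on conforming model problems [3, 4], but they do not identify the constant. Local Fourier analysis predicts BDDC spectra numerically on uniform grids [5], and the effect of cross points on the continuous Neumann–Neumann iteration is studied in [6].

For advection–diffusion problems, Tu and Li [16] added flux weighted edge constraints to the coarse space, and Tu and Zhang [19] carried them over to HDG. Liu and Zhang [11, 12] applied the resulting method to the coupled state and adjoint equations of an optimal control problem. Their analysis [12] requires $H$ to be small in terms of $\beta$. For $\beta$ of order one it gives $O((1+\log(H/h))^4)$ GMRES iterations. A related result for complex reaction coefficients also requires small subdomains [18]. BDDC for constrained control problems is developed in [1], without a convergence rate.

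The tables of [12] have a feature that these bounds do not address. A rotating velocity field needs about a third as many iterations as a constant one, and the gap narrows when $\beta$ is very small. The two runs use different coarse spaces. For the rotating field the flux weights span the quadratic polynomials on every edge, whereas for the constant field they span the constants or the linear polynomials. This suggests a question: *how do the degree of the edge weights and the parameter $\beta$ together determine the spectrum?*

In this article we answer it, in the setting of Assumptions 1–3 below. The moments of degree less than $m$ tie neighboring subdomains together down to a distance $H/m^2$ from each cross point. The coupling of state and adjoint does the same down to a distance $\beta^{1/4}$. Large eigenvalues come only from the scales between $h$ and the smaller of these two lengths. Up to a bounded error, their square roots are
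$$\frac{2\sigma L}{(2j-1)\pi},\qquad j=1,2,\dots,$$
where $\sigma$ runs over the singular values of a small matrix built from the angles at a cross point. The leading constant in the spectral radius is $16/\pi^4$ for squares and $27/(4\pi^4)$ for junctions of three $120^\circ$ angles. To our knowledge, neither these constants nor the length $H/m^2$ were known even for the Poisson equation (Remark 5.7).

The proof has three steps. First, we show that the energy created by interface averaging is, to leading order, an integral of differences of angular means around the cross points. Second, we show that the partially assembled solver acts on these means like a one-dimensional Green operator in the logarithm of the radius. Third, we convert these two comparisons into a resolvent estimate, which gives both the eigenvalue counts and the GMRES rate.

Sections 2 and 3 describe the discretization and the preconditioner, and Section 4 introduces extensions and norms. The main results are proved in Section 5 from two lemmas, whose proofs occupy Section 6. Section 7 compares the theory with the experiments of [12], and Section 8 concludes.

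## 2. Problem setting and HDG discretizations

Let $\Omega\subset\mathbb R^2$ be a bounded convex polygon, let $\zeta\in W^{1,\infty}(\Omega)^2$ be divergence free, and let $0<\beta\le1$. We minimize $\frac12\|y-y_d\|^2+\frac\beta2\|u\|^2$ subject to $-\Delta y+\zeta\cdot\nabla y=u$ and $y|_{\partial\Omega}=0$. After the rescaling in [11], the optimality system has the form
$$\beta^{1/2}(-\Delta y+\zeta\cdot\nabla y)-p=f,\qquad \beta^{1/2}(-\Delta p-\zeta\cdot\nabla p)+y=g,$$
with $y=p=0$ on $\partial\Omega$. We put $\ell=\beta^{1/4}$.

Let $\mathcal T_h$ be a conforming, shape-regular, quasi-uniform triangulation with largest element diameter $h$. We use the HDG method of [11, 12], with degree $k$ and stabilizers $\tau_1,\tau_2$.

**Assumption 1.** We have $k\ge1$ and $\tau_1=\tau_2+\zeta\cdot\mathbf n$. The function $\tau=\tau_1-\frac12\zeta\cdot\mathbf n$ satisfies $0<\tau_-\le\tau\le\tau_+$.

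We write $A\lesssim B$ for $A\le CB$. Constants may depend on $\Omega$, $k$, $\tau_\pm$, $\|\zeta\|_{W^{1,\infty}}$, the mesh regularity and the number $c_0$ in Assumption 2. They do not depend on $h$, $H$, $\beta$ or $m$.

A discrete function is a pair $\mathbf u=(u,\lambda)$, where $u$ has degree $k$ on each element and $\lambda$ has degree $k$ on each mesh edge. Both take values in $\mathbb C^2$, with one component for the state and one for the adjoint. Likewise $\mathbf v=(v,\mu)$. Inner products are conjugate linear in the second argument. We denote by $\Pi$ and $\Pi_{k-1}$ the elementwise $L^2$ projections of degrees $k$ and $k-1$, and by $\Pi_\partial$ the projection of degree $k$ on mesh edges.

The HDG fluxes are $-\nabla_h\mathbf u$, where the discrete gradient is defined componentwise by
$$(\nabla_h\mathbf u,\mathbf r)_K=(\nabla u,\mathbf r)_K+\langle\lambda-u,\mathbf r\cdot\mathbf n\rangle_{\partial K}\qquad\forall\,\mathbf r\in\mathbb P_k(K)^2 .$$
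Eliminating them and dividing by $\beta^{1/2}$ leaves the element form
$$a_K(\mathbf u,\mathbf v)=d_K(\mathbf u,\mathbf v)+b_K(\mathsf D\mathbf u,\mathbf v)+\ell^{-2}(\mathsf Ju,v)_K,\qquad \mathsf D=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad \mathsf J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},$$
where
$$d_K(\mathbf u,\mathbf v)=(\nabla_h\mathbf u,\nabla_h\mathbf v)_K+\langle\tau(u-\lambda),v-\mu\rangle_{\partial K},$$
$$2b_K(\mathbf u,\mathbf v)=(\zeta\cdot\nabla u,v)_K-(u,\zeta\cdot\nabla v)_K+\langle\zeta\cdot\mathbf n\,\lambda,v\rangle_{\partial K}-\langle\zeta\cdot\mathbf n\,u,\mu\rangle_{\partial K}.$$
Summing $a_K$ over a subdomain gives the local form with Robin conditions of [12, Section 3.1]. We set
$$|\mathbf u|_K^2=d_K(\mathbf u,\mathbf u),\qquad \|\mathbf u\|_{X,K}^2=|\mathbf u|_K^2+\ell^{-2}\|u\|_K^2,$$
and drop $K$ when summing over all elements.

**Lemma 2.1.** *Let $c_K$ be the mean of $\lambda$ on $\partial K$. Then*
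$$h^{-1/2}\|\lambda-c_K\|_{\partial K}+h^{-1}\|\Pi_{k-1}u-c_K\|_K\lesssim\|\nabla_h\mathbf u\|_K,\qquad \|u-c_K\|_K\lesssim h^{1/2}|\mathbf u|_K,\tag{2.1}$$
$$|b_K(\mathbf u,\mathbf v)|\lesssim|\mathbf u|_K\|v\|_K+\|u\|_K|\mathbf v|_K.\tag{2.2}$$
*Moreover, there is a constant $\kappa\in(0,1]$ such that, with $\mathsf R=I+\kappa\mathsf J$,*
$$|a_K(\mathbf u,\mathbf v)|\lesssim\|\mathbf u\|_{X,K}\|\mathbf v\|_{X,K},\qquad \operatorname{Re}a_K(\mathbf u,\mathsf R\mathbf u)\gtrsim\|\mathbf u\|_{X,K}^2.\tag{2.3}$$

*Proof.* We have $(\nabla_h\mathbf u,\mathbf r)_K=-(u-c_K,\nabla\cdot\mathbf r)_K+\langle\lambda-c_K,\mathbf r\cdot\mathbf n\rangle_{\partial K}$. By the Brezzi–Douglas–Marini degrees of freedom, we may take $\mathbf r$ divergence free with normal trace $\lambda-c_K$. We may next take $\mathbf r$ with divergence $\Pi_{k-1}u-c_K$. These two choices and scaling give the first estimate in (2.1). The second follows from $\|w\|_K\lesssim\|\Pi_{k-1}w\|_K+h^{1/2}\|w\|_{\partial K}$ on $\mathbb P_k(K)$. In particular $\|\nabla u\|_K\lesssim h^{-1/2}|\mathbf u|_K$.

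Put $N(\mathbf u,v)=(\zeta\cdot\nabla u,v)_K+\langle\zeta\cdot\mathbf n(\lambda-u),v\rangle_{\partial K}$, so that $2b_K(\mathbf u,\mathbf v)=N(\mathbf u,v)-\overline{N(\mathbf v,u)}$. If $\zeta$ is replaced by its mean $\zeta_K$, then $N$ becomes $(\zeta_K\cdot\nabla_h\mathbf u,v)_K$. The replacement changes $N$ by $O(h^{1/2}|\mathbf u|_K\|v\|_K)$. This proves (2.2) and, since $\ell\le1$, the upper bound in (2.3).

Finally, $b_K$ and $\mathsf J$ are skew-Hermitian, so
$$\operatorname{Re}a_K(\mathbf u,\mathsf R\mathbf u)=|\mathbf u|_K^2+\kappa\ell^{-2}\|u\|_K^2+\kappa\operatorname{Re}b_K(\mathsf D\mathbf u,\mathsf J\mathbf u).$$
For small $\kappa$ the last term is absorbed by (2.2) and Young's inequality. ∎

Rotating the test function in this way is standard for optimality systems; compare [14] and [11, Lemma 3.4].

## 3. The BDDC algorithm

### 3.1. Domain decomposition

The subdomains $\Omega_i$ are unions of elements and have diameter at most $H$. Their corners are called *vertices*, and the vertices inside $\Omega$ are *cross points*. A side shared by two subdomains is an *edge*, and $\Gamma$ is the union of the edges.

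**Assumption 2.** The subdomains are convex polygons, and any two meet in a full side, in a corner, or not at all. There is at least one cross point, and at most two subdomains meet at any point of $\partial\Omega$. For some $c_0\in(0,1]$, the discs of radius $2c_0H$ about the vertices are disjoint. Each disc meets only the subdomains that have its center as a corner, and meets them in sectors of angle at least $c_0$. Finally, $h\le c_0H$.

**Assumption 3.** There is an integer $m\ge1$ such that, on every edge $E$, the primal constraints on both state and adjoint are the moments against a real space $\mathcal W_E$ with $\mathbb P_{m-1}(E)\subset\mathcal W_E\subset\mathbb P_{2m-1}(E)$.

The weights in [12] are $1$, $\zeta\cdot\mathbf n$ and $s\,\zeta\cdot\mathbf n$, where $s$ is arclength. On square subdomains they satisfy Assumption 3 with $m=1$ for $\zeta=(1,0)$, and with $m=3$ for $\zeta=(x_2,-x_1)$.

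Let $X$ consist of the discrete functions whose $\lambda$ vanishes on $\partial\Omega$, is single valued inside each subdomain, and has two values $\lambda_i,\lambda_{i'}$ on each edge. Let $X_0\subset X$ be the subspace with $\lambda=0$ on $\Gamma$. The partially assembled space is
$$\widetilde X=\Big\{\mathbf u\in X:\ \int_E(\lambda_i-\lambda_{i'})\,q\,ds=0\ \text{ for all }E\text{ and all }q\in\mathcal W_E\Big\}.$$
The matrix $\mathsf R$ maps each of these spaces onto itself. By (2.3), $a$ is therefore uniformly invertible on each of them.

### 3.2. The preconditioned operator

Let $\Lambda_\Gamma$ be the space of single valued discrete traces on $\Gamma$. For $x\in\Lambda_\Gamma$, let $\mathcal Hx\in\widetilde X$ have trace $x$ and satisfy $a(\mathcal Hx,\mathbf v)=0$ for all $\mathbf v\in X_0$. Put
$$S(x,y)=a(\mathcal Hx,\mathcal Hy),\qquad \|x\|_\Gamma=\|\mathcal Hx\|_X.$$
Then $S$ is the interface Schur complement, and $\beta^{1/4}\|\cdot\|_\Gamma$ is the $\mathbf M_\Gamma$ norm of [12]. We have $S(x,y)=a(\mathcal Hx,\mathbf v)$ for every $\mathbf v$ with trace $y$. Hence, for every $\mathbf u$ with trace $x$,
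$$|S(x,y)|\lesssim\|x\|_\Gamma\|y\|_\Gamma,\qquad\operatorname{Re}S(x,\mathsf Rx)\gtrsim\|x\|_\Gamma^2,\qquad \|x\|_\Gamma\lesssim\|\mathbf u\|_X.\tag{3.1}$$

Define the average operator $\mathcal E:\widetilde X\to\Lambda_\Gamma$ and the partially assembled solve $\mathcal F:\Lambda_\Gamma\to\widetilde X$ by
$$\mathcal E\mathbf u|_E=\tfrac12(\lambda_i+\lambda_{i'}),\qquad a(\mathcal Fx,\mathbf v)=S(x,\mathcal E\mathbf v)\quad\forall\,\mathbf v\in\widetilde X.$$
The BDDC preconditioned operator is $T=\mathcal E\mathcal F$. In the matrix notation of [12] it is $\widetilde{\mathbf R}_{\mathbf D,\Gamma}^T\widetilde{\mathbf S}_\Gamma^{-1}\widetilde{\mathbf R}_{\mathbf D,\Gamma}\widehat{\mathbf S}_\Gamma$.

## 4. Extensions and norms

### 4.1. Conforming extensions

Let $\mathbf H^1$ consist of the $\mathbb C^2$-valued functions that are $H^1$ on each subdomain and vanish on $\partial\Omega$. Gradients are taken subdomain by subdomain, and $\|\cdot\|_\partial^2=\sum_i\|\cdot\|_{\partial\Omega_i}^2$. The interpolant $\mathcal IF=(\Pi F,\Pi_\partial F)\in X$ satisfies
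$$\nabla_h\mathcal IF=\Pi\nabla F,\qquad\|\Pi F-\Pi_\partial F\|_{\partial K}\lesssim h^{1/2}\|\nabla F\|_K,\qquad\|\mathcal IF\|_X\lesssim\|\nabla F\|+\ell^{-1}\|F\|.\tag{4.1}$$
In the other direction we use a moment preserving smoother of the kind constructed in [9].

**Lemma 4.1.** *There is a linear map $\mathcal C:X\to\mathbf H^1$, acting on each subdomain separately and identically on both components, such that $U=\mathcal C\mathbf u$ satisfies*
$$\Pi_\partial U=\lambda,\qquad\Pi_{k-1}U=\Pi_{k-1}u,\qquad\Pi\nabla U=\nabla_h\mathbf u,\tag{4.2}$$
$$\|\nabla U\|\lesssim\|\nabla_h\mathbf u\|,\qquad\|U\|\lesssim\|u\|+h\|\nabla_h\mathbf u\|,\qquad\|U-u\|\lesssim h^{1/2}|\mathbf u|.\tag{4.3}$$
*These bounds also hold on each subdomain.*

*Proof.* On $\Omega_i$, start from the continuous piecewise linear function whose value at a node is the average of the adjacent $c_K$, or zero if the node is on $\partial\Omega$. Add edge bubbles times polynomials to obtain the first identity in (4.2), and then element bubbles times polynomials to obtain the second. The third follows by integration by parts.

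Neighboring elements share $\lambda$ on their common side. By Assumption 2, the patch in $\Omega_i$ of a node on $\partial\Omega$ has a side on $\partial\Omega$. Thus (2.1) and scaling bound $\|\nabla U\|_K+h^{-1}\|U-c_K\|_K$ by a constant times the norm of $\nabla_h\mathbf u$ on the elements of $\Omega_i$ touching $K$. Together with (2.1), this gives (4.3). ∎

From now on $U=\mathcal C\mathbf u$ and $V=\mathcal C\mathbf v$. Let $r$ be the distance to the nearest vertex, and put
$$\omega=\Big(\frac{r+h}H\Big)^{1/2},\qquad\varepsilon(F)=\|\nabla F-\Pi\nabla F\|+\|\omega\nabla F\|+\ell^{-1}\|F\|.$$

**Lemma 4.2.** *For $F,F'\in\mathbf H^1$ and $\mathbf v\in X$,*
$$|a(\mathcal IF,\mathbf v)-(\nabla F,\nabla V)|+|a(\mathbf v,\mathcal IF)-(\nabla V,\nabla F)|\lesssim\varepsilon(F)\|\mathbf v\|_X,\tag{4.4}$$
$$|a(\mathcal IF,\mathcal IF')-(\nabla F,\nabla F')|\lesssim\varepsilon(F)\varepsilon(F').\tag{4.5}$$

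*Proof.* We have $h^{1/2}\lesssim\omega\lesssim1$, and $\omega$ is comparable to a constant on each element. The gradient, stabilization and coupling terms are therefore covered by (4.1)–(4.3).

For the advection term, apply Hardy's inequality $\int|w|^2dr\le4\int r^2|w'|^2dr$ along the rays from each vertex, after a cutoff at distance $2c_0H$. This gives $\|\omega^{-1}F\|\lesssim\|F\|+\|\omega\nabla F\|$. By (4.3), it also gives
$$\|\omega^{-1}v\|\lesssim\|\omega^{-1}V\|+h^{-1/2}\|v-V\|\lesssim\|\mathbf v\|_X.$$
Now use (2.2), with $|\mathcal IF|_K\lesssim\|\nabla F\|_K$, and the Cauchy–Schwarz inequality with weight $\omega$. ∎

On an edge $E\subset\partial\Omega_i$, let $\xi$ be the distance to the nearer endpoint and let $|\cdot|_{1/2}$ be the Slobodeckij seminorm. We need two standard facts, valid for $0<r_0\le H$. First,
$$|F|_{1/2}\lesssim\|\nabla F\|_{\Omega_i},\qquad r_0^{-1}\|F\|_E^2\lesssim\|\nabla F\|_{\Omega_i}^2+r_0^{-2}\|F\|_{\Omega_i}^2.\tag{4.6}$$
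Second, whenever the right side below is finite, a function $w$ on $E$ has an extension $Z\in H^1(\Omega_i)$ that vanishes on the other sides and satisfies
$$\|\nabla Z\|^2+r_0^{-2}\|Z\|^2\lesssim|w|_{1/2}^2+\int_E\frac{|w|^2}\xi\,ds+r_0^{-1}\|w\|_E^2.\tag{4.7}$$
These are the trace and extension theorems on the rescaled polygon $\Omega_i/r_0$, combined with the usual bound for extension by zero; see [10, Chapter 1] and [15, Appendix A].

### 4.2. Operators at the cross points

Define
$$\rho=\max\big\{h,\ c_0\min\{H/m^2,\ell\}\big\},\qquad L=\log(\rho/h).$$
This $L$ differs from the one in the abstract by at most $\log(1/c_0)$. We have $\rho\le c_0H$, and $\rho\le\ell$ whenever $h\le\ell$.

At a cross point $P$, number the $n_P$ adjacent subdomains counterclockwise modulo $n_P$. Let $\theta_j$ be their angles and put $\Theta=\operatorname{diag}(\theta_j)$. Define the real skew-symmetric matrix $B=B_P$ by
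$$(Bx)_j=\frac1{2\sqrt{\theta_j}}\Big(\frac{x_{j+1}}{\sqrt{\theta_{j+1}}}-\frac{x_{j-1}}{\sqrt{\theta_{j-1}}}\Big).$$
In sector $j$ we use the coordinates $t=\log(\rho/r)$ and $\phi\in(0,\theta_j)$, with $\phi=0$ on the side shared with sector $j-1$. Let $\bar U_j(t)$ be the mean of $U$ over $\phi$.

Let $\mathcal L=\bigoplus_PL^2(0,L;(\mathbb C^2)^{n_P})$, and define $Q:\widetilde X\to\mathcal L$ by
$$Q\mathbf u=B\Theta^{1/2}\bar U,\qquad\text{that is,}\qquad(Q\mathbf u)_{P,j}=\frac{\bar U_{j+1}-\bar U_{j-1}}{2\sqrt{\theta_j}}.$$
Both $Q$ and $\mathcal E$ commute with $\mathsf R$.

Let $\mathcal G$ be the inverse of $-d^2/dt^2$ on $(0,L)$ with the conditions $w(0)=w'(L)=0$. The operator $\mathcal K=\bigoplus_PB_PB_P^T\,\mathcal G$ on $\mathcal L$ is compact, self-adjoint and nonnegative. Its spectrum consists of the squares of the points of
$$\Sigma=\{0\}\cup\Big\{\frac{2\sigma L}{(2j-1)\pi}:\ j\ge1,\ \sigma\text{ a nonzero singular value of some }B_P\Big\}.$$
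Multiplicities in $\Sigma$ are those of $\mathcal K$. Thus each triple $(P,\sigma,j)$, with $\sigma$ repeated according to its multiplicity, counts twice because there are two components. If $L=0$, then $Q=0$ and $\Sigma=\{0\}$.

## 5. The spectrum and the convergence rate of the BDDC preconditioned system

Assumptions 1–3 hold throughout. Square roots have nonnegative real part, and $\Delta(z)=\operatorname{dist}(\sqrt z,\Sigma)$.

**Theorem 5.1.** *There is a constant $C_*\ge1$ with the following properties.*

*(a) If $\Delta(z)\ge C_*$, then $z$ is not an eigenvalue of $T$, and*
$$\|(z-T)^{-1}\|_\Gamma\lesssim\frac1{|z|^{1/2}\Delta(z)}.$$

*(b) Consider the union of the open discs of radius $C_*$ about the points of $\Sigma$. Each connected component that does not contain $0$ contains as many square roots of eigenvalues of $T$, counted with algebraic multiplicity, as points of $\Sigma$.*

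**Corollary 5.2.** *Let $r(T)$ be the spectral radius, and let $\sigma_*=\max_P\|B_P\|$.*

*(a) We have $\sqrt{r(T)}\le\frac2\pi\sigma_*L+C_*$. If the cross points have at most $M$ different sequences of angles, then*
$$\Big|\sqrt{r(T)}-\frac2\pi\sigma_*L\Big|\lesssim M.$$

*(b) For square subdomains, $r(T)=16\pi^{-4}L^2+O(1+L)$. If there are $N$ cross points and $1\le j\le c\sqrt L$, with $c>0$ a constant, then exactly $4N$ eigenvalues $z$ satisfy*
$$\Big|\sqrt z-\frac{4L}{(2j-1)\pi^2}\Big|<C_*.$$

*(c) Every cross point satisfies $\|B_P\|^2\ge27/(16\pi^2)$, with equality only for three angles of $120^\circ$.*

**Theorem 5.3.** *The residuals of full GMRES, applied to $T$ in the inner product of $\|\cdot\|_\Gamma$, satisfy*
$$\|\mathbf r_n\|_\Gamma\le C\exp\Big(-\frac{c\,n}{1+L}\Big)\|\mathbf r_0\|_\Gamma$$
*with constants $C,c>0$.*

### 5.1. Average operator and Green operator estimates

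The following two lemmas are proved in Section 6.

**Lemma 5.4.** *For $\mathbf u,\mathbf v\in\widetilde X$,*
$$|S(\mathcal E\mathbf u,\mathcal E\mathbf v)-(Q\mathbf u,Q\mathbf v)|\lesssim\|Q\mathbf u\|\,\|\mathbf v\|_X+\|\mathbf u\|_X\|Q\mathbf v\|+\|\mathbf u\|_X\|\mathbf v\|_X.$$

Taking $\mathbf v=\mathsf R\mathbf u$ and using (3.1), we obtain
$$\|\mathcal E\mathbf u\|_\Gamma\lesssim\|Q\mathbf u\|+\|\mathbf u\|_X.\tag{5.1}$$

Define $G:\mathcal L\to\mathcal L$ by $Gf=Q\mathbf w$, where $\mathbf w\in\widetilde X$ solves $a(\mathbf w,\mathbf v)=(f,Q\mathbf v)$ for all $\mathbf v\in\widetilde X$. Put $\|f\|_1^2=\|f\|^2+(\mathcal Kf,f)$.

**Lemma 5.5.** *For $f,g\in\mathcal L$,*
$$|((G-\mathcal K)f,g)|\lesssim\|f\|_1\|g\|+\|f\|\,\|g\|_1.$$

### 5.2. Resolvent estimates

*Proof of Theorem 5.1.* Let $\Delta=\Delta(z)\ge C_*$ and $\varrho=|z|^{1/2}$. Since $0\in\Sigma$, we have $\varrho\ge\Delta\ge1$. The constant $C_*$ is fixed in Steps 1 and 3.

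*Step 1: the resolvent of $G$.* Every spectral point $x$ of $\mathcal K$ satisfies $|z-x|=|\sqrt z-\sqrt x|\,|\sqrt z+\sqrt x|\ge\varrho\Delta$. With $\mathcal N=(|z|+\mathcal K)^{1/2}$, this and Lemma 5.5 give
$$\|\mathcal N(z-\mathcal K)^{-1}\mathcal N\|\le3\varrho/\Delta,\qquad\|\mathcal N^{-1}(G-\mathcal K)\mathcal N^{-1}\|\lesssim1/\varrho.$$
Put $G_s=\mathcal K+s(G-\mathcal K)$ for $0\le s\le1$. If $C_*$ is large, a Neumann series yields
$$\|(z-G_s)^{-1}\|\le6/(\varrho\Delta).\tag{5.2}$$

*Step 2: a model form on $\widetilde X$.* Put $\|\mathbf v\|_z=\|Q\mathbf v\|+\varrho\|\mathbf v\|_X$. Given $\mathbf w\in\widetilde X$, let $\mathfrak r$ be the norm, dual to $\|\cdot\|_z$, of the functional
$$R(\mathbf v)=z\,a(\mathbf w,\mathbf v)-(Q\mathbf w,Q\mathbf v).$$
Let $f=Q\mathbf w$ and $g=(\bar z-G^*)^{-1}f$. Let $\mathbf v\in\widetilde X$ solve $a(\mathbf u,\mathbf v)=(Q\mathbf u,g)$ for all $\mathbf u\in\widetilde X$. Then $Q\mathbf v=G^*g=\bar zg-f$, and so $R(\mathbf v)=\|f\|^2$.

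By (5.2), $\|g\|\lesssim\|f\|/(\varrho\Delta)$ and $\|Q\mathbf v\|\lesssim(\varrho/\Delta)\|f\|$. Taking $\mathbf u=\mathsf R^{-1}\mathbf v$ gives $\|\mathbf v\|_X^2\lesssim\|Q\mathbf v\|\|g\|$. Hence $\|\mathbf v\|_z\lesssim(\varrho/\Delta)\|f\|$, and therefore $\|f\|\lesssim(\varrho/\Delta)\mathfrak r$.

Evaluating $R$ at $\mathsf R\mathbf w$ gives $\varrho^2\|\mathbf w\|_X^2\lesssim\mathfrak r\|\mathbf w\|_z+\|f\|^2$. We conclude that $\|\mathbf w\|_z\lesssim(\varrho/\Delta)\mathfrak r$.

*Step 3: the BDDC operator.* For $0\le s\le1$, define $T_s$ on $\widetilde X$ by
$$a(T_s\mathbf u,\mathbf v)=(1-s)(Q\mathbf u,Q\mathbf v)+s\,S(\mathcal E\mathbf u,\mathcal E\mathbf v),$$
so that $T_1=\mathcal F\mathcal E$. By Lemma 5.4, this form differs from $(Q\mathbf u,Q\mathbf v)$ by $O(\varrho^{-1}\|\mathbf u\|_z\|\mathbf v\|_z)$. For large $C_*$ the difference is absorbed in Step 2, and
$$\|\mathbf w\|_z\lesssim\frac\varrho\Delta\,\sup_{\mathbf v\in\widetilde X}\frac{|a((z-T_s)\mathbf w,\mathbf v)|}{\|\mathbf v\|_z}.\tag{5.3}$$
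Suppose that $(z-T)x=y$, and put $\mathbf w=\mathcal Fx$. Then
$$zx=y+\mathcal E\mathbf w,\qquad a((z-T_1)\mathbf w,\mathbf v)=S(y,\mathcal E\mathbf v).\tag{5.4}$$
By (5.1) and (5.3), $\|\mathcal E\mathbf w\|_\Gamma\lesssim(\varrho/\Delta)\|y\|_\Gamma$. The first identity in (5.4) now gives (a).

*Step 4: counting.* A component that does not contain $0$ lies in the open right half plane, where squaring is injective. On its boundary the distance to $\Sigma$ equals $C_*$. By (5.2) and (5.3), no eigenvalue of $G_s$ or $T_s$ meets the image of this boundary. These operators are compact and depend continuously on $s$, so the number of enclosed eigenvalues is constant along each family.

Products of two operators in either order have the same nonzero eigenvalues, with the same algebraic multiplicities. This applies to $T$ and $T_1$, and also to $T_0$ and $G_1=G$. Since $G_0=\mathcal K$, part (b) follows. ∎

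*Proof of Corollary 5.2.* The upper bound in (a) follows from Theorem 5.1(a). Let $s_*=2\sigma_*L/\pi$. The points of $\Sigma$ above $s_*/3$ have $j=1$, so they take $O(M)$ distinct values. Either $s_*\lesssim M$, or the component containing $s_*$ has diameter $O(M)$ and does not contain $0$. In the second case, Theorem 5.1(b) gives the lower bound.

For four right angles, $(Bx)_j=(x_{j+1}-x_{j-1})/\pi$, with singular values $2/\pi,2/\pi,0,0$. Consecutive points of $\Sigma$ are then $8L/(\pi^2(4j^2-1))$ apart. This proves (b).

For (c), if $n_P=3$ then $\|B\|^2=\frac14\sum_j(\theta_j\theta_{j+1})^{-1}=\pi/(2\theta_1\theta_2\theta_3)$. This is smallest, and equal to $27/(16\pi^2)$, exactly for equal angles. If $n=n_P\ge4$, the Frobenius norm and the arithmetic–geometric mean inequality give
$$\|B\|^2\ge\frac1{2n}\sum_j\frac1{\theta_j\theta_{j+1}}\ge\frac{n^2}{8\pi^2}\ge\frac2{\pi^2}.\qquad∎$$

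### 5.3. The GMRES estimate

Theorem 5.1 does not describe a neighborhood of the origin. The next lemma does.

**Lemma 5.6.** *There are constants $c_1\in(0,1)$ and $\alpha\in(\pi/2,\pi)$ such that $\|(z-T)^{-1}\|_\Gamma\lesssim(1+|z|)^{-1}$ whenever $|z|\le c_1$ or $|\arg z|\ge\alpha$.*

*Proof.* By (2.3) and (3.1),
$$\|x\|_\Gamma^2\lesssim|S(x,\mathsf Rx)|=|a(\mathcal Fx,\mathsf R\mathcal Hx)|\lesssim\|\mathcal Fx\|_X\|x\|_\Gamma,$$
$$\|\mathcal Fx\|_X^2\lesssim|S(x,\mathsf RTx)|\lesssim\|x\|_\Gamma\|Tx\|_\Gamma.$$
Thus $\|T^{-1}\|_\Gamma\lesssim1$, which settles small $z$.

The numbers $a(\mathbf w,\mathsf R\mathbf w)$ and $S(\mathcal E\mathbf w,\mathsf R\mathcal E\mathbf w)$ lie in a fixed sector $|\arg|\le\vartheta$, with $0<\vartheta<\pi/2$. Put $\alpha=\vartheta+\pi/2$ and take $\mathbf v=\mathsf R\mathbf w$ in (5.4). If $|\arg z|\ge\alpha$, the two terms on the left form an angle of at least $\pi/2-\vartheta$. Hence $\|\mathcal E\mathbf w\|_\Gamma^2\lesssim\|y\|_\Gamma\|\mathcal E\mathbf w\|_\Gamma$, and $|z|\|x\|_\Gamma\lesssim\|y\|_\Gamma$. ∎

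*Proof of Theorem 5.3.* We use the Cauchy integral bound for GMRES; see [8]. By Theorem 5.1 and Lemma 5.6, the spectrum lies in
$$\mathcal O=\{z:\ |z|>c_1,\ |\arg z|<\alpha,\ |\operatorname{Im}\sqrt z|<C_*,\ \operatorname{Re}\sqrt z<\max\Sigma+C_*\},$$
and $\|(z-T)^{-1}\|_\Gamma\lesssim|z|^{-1/2}$ on $\partial\mathcal O$.

Let $0<\epsilon_0\le1/(4C_*)$ and let $\nu\ge\max\Sigma+2C_*$ be an integer. The Fejér polynomial
$$\varphi(z)=\frac{\sin^2\big(\nu\arcsin(\epsilon_0\sqrt z/\nu)\big)}{\epsilon_0^2z}$$
has degree $\nu-1$ and satisfies $\varphi(0)=1$. On $\overline{\mathcal O}$, the argument of the sine has imaginary part at most $1/2$ in modulus. Therefore $|\varphi(z)|\le2/(\epsilon_0^2|z|)$ there.

Put $w=\epsilon_0\sqrt z$. If $|w|\ge2$, then $|\varphi|\le1/2$. On $|w|\le2$, as $\nu\to\infty$, the function $1-\varphi$ converges uniformly to $w^2\psi(w)$, where $\psi(w)=w^{-2}(1-w^{-2}\sin^2w)$. The function $\psi$ is entire and is positive on $[0,2]$. Fix $\epsilon_0$ so small that $\psi\neq0$ and $|\arg\psi|\le(\pi-\alpha)/2$ on the set where $|w|\le2$, $\operatorname{Re}w\ge0$ and $|\operatorname{Im}w|\le\epsilon_0C_*$.

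For $\nu$ larger than a constant, $1-\varphi$ then maps $\overline{\mathcal O}$ into a fixed compact annular sector that does not meet $(-\infty,0]$. We can choose such a $\nu$ with $\nu\lesssim1+L$. By Runge's theorem, there is a fixed polynomial $q$ with $q(0)=1$ and $|q|\le1/2$ on this sector.

The polynomial $p_i=\varphi\cdot(q\circ(1-\varphi))^i$ has degree $O((1+i)(1+L))$, satisfies $p_i(0)=1$, and
$$\|p_i(T)\|_\Gamma\lesssim2^{-i}\int_{\partial\mathcal O}|z|^{-3/2}|dz|\lesssim2^{-i}.$$
The minimal residual property completes the proof. ∎

**Remark 5.7.** The proofs also apply to the scalar HDG discretization of the Poisson equation. One sets $a=d$, $\ell^{-1}=0$ and $\mathsf R=I$, and halves the multiplicities. In that case $\|\cdot\|_X$ is a norm on $\widetilde X$ because the edge averages are primal, and $L=\log_+(c_0H/(m^2h))$.

## 6. Proof of lemmas

For a family $w$ of functions on $(0,L)$, indexed by cross points and sectors, $\|w\|_\infty^2$ denotes the sum of the squared suprema. If $w_j(0)=0$, let $w_j^\circ$ be the radial function equal to $w_j(t)$ for $h\le r\le\rho$, to $w_j(L)$ for $r<h$, and to zero for $r>\rho$. Since $|w_j(t)|\le\sqrt t\,\|w_j'\|$,
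$$\|\nabla w_j^\circ\|+\rho^{-1}\|w_j^\circ\|\lesssim\|w_j'\|.\tag{6.1}$$
The Dirichlet integral of a sector is $\iint(|\partial_tU|^2+|\partial_\phi U|^2)\,dt\,d\phi$. Hence, for either side $E$ of sector $j$,
$$\int_0^\infty\big(\big|U|_E-\bar U_j\big|^2+|\bar U_j'|^2\big)\,dt\lesssim\|\nabla U\|_{\text{sector }j}^2.\tag{6.2}$$
This also holds at vertices on $\partial\Omega$.

### 6.1. Two auxiliary estimates

The first lemma is the source of the length $H/m^2$. For $F\in\mathbf H^1$, put $\gamma(F)^2=\sum_{P,j}|\bar F_j(0)-\bar F_1(0)|^2$.

**Lemma 6.1.** *Let $h\le\ell$ and $\mathbf u\in\widetilde X$, and let $Y$ be the jump of $U$ across the edges. Then*
$$\sum_E\int_{E\cap\{\xi>\rho/2\}}\frac{|Y|^2}\xi\,ds+\gamma(U)^2\lesssim\|\mathbf u\|_X^2.$$

*Proof.* Since $h\le\ell$, (4.3) gives $\|\nabla U\|+\ell^{-1}\|U\|\lesssim\|\mathbf u\|_X$. If $\ell\le H/m^2$, then $\rho\ge c_0\ell$, and the integrals are bounded by (4.6) with $r_0=\ell$.

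Otherwise $\rho\ge c_0H/m^2$. Identify $E$ with $(0,|E|)$, starting at either endpoint, and let $\rho/2<s<|E|/2$. The integer
$$\nu=\min\{\lceil m/2\rceil,\lceil(|E|/s)^{1/2}\rceil\}$$
is comparable to $(|E|/s)^{1/2}$. Consider the Jackson kernel $(\sin\nu\vartheta/\sin\vartheta)^4$ as a function of $s'=|E|\sin^2\vartheta$. It is a polynomial of degree $2\nu-2\le m-1$. It is at most $\min\{\nu^4,|E|^2/s'^2\}$, and it is at least $(2\nu/\pi)^4$ for $s'\le|E|/\nu^2$. Normalizing it, we obtain $q_s\in\mathcal W_E$ with
$$\int_Eq_s=1,\qquad0\le q_s(s')\lesssim\frac s{(s+s')^2}.$$
By (4.2) and the primal constraints, $\int_Eq_s\,\Pi_\partial Y=0$. Therefore
$$Y(s)=\int_E\big(Y(s)-Y(s')\big)q_s(s')\,ds'+\int_E(Y-\Pi_\partial Y)(s')\,q_s(s')\,ds'.$$
Apply Jensen's inequality, divide by $s$, and integrate:
$$\int_{\rho/2}^{|E|/2}\frac{|Y|^2}s\,ds\lesssim|Y|_{1/2}^2+\rho^{-1}\|Y-\Pi_\partial Y\|_E^2\lesssim\|\nabla U\|_{\Omega_i\cup\Omega_{i'}}^2.$$
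The last step uses (4.6), the elementwise trace inequality and $h\le\rho$.

Finally, for $\bar Y=\bar U_{j+1}-\bar U_j$ we have $|\bar Y(0)|^2\lesssim\int_0^{\log2}(|\bar Y|^2+|\bar Y'|^2)\,dt$. By (6.2) and the estimate just proved, this bounds $\gamma(U)$. ∎

**Lemma 6.2.** *On a sector at a cross point, let $\Psi=w(t)\,\mathbf e/r$ for $h<r<\rho$, and let $\Psi=0$ elsewhere. Here $w\in H^1(0,L)$, and $\mathbf e$ is the radial or the angular unit vector. Then*
$$\|\Psi-\Pi\Psi\|\lesssim|w(L)|+\|w'\|,\qquad\|\omega\Psi\|\lesssim\sup|w|.$$

*Proof.* We have $|w(t)|\le|w(L)|+\sqrt{L-t}\,\|w'\|$. By Poincaré's inequality, the elements inside the annulus contribute at most $C\|e^{t-L}(|w|+|w'|)\|$ to the first norm. The elements meeting $r=h$ lie in $r\le2h$ and contribute at most $C(|w(L)|+\|w'\|)$. Those meeting $r=\rho$ contribute at most $Ce^{-L/2}\sup|w|$. This proves the first bound. The second follows from $\omega^2\lesssim e^{-t}$ on the annulus. ∎

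### 6.2. Proof of Lemma 5.4

For a function $\mu$ given on the subdomain boundaries and extended by zero, $\|(0,\mu)\|_X\lesssim h^{-1/2}\|\mu\|_\partial$.

If $\ell<h$, then $L=0$, and (2.1) gives $h^{-1/2}\|\lambda\|_\partial\lesssim\|\mathbf u\|_X$. Replacing the interface values of $\mathbf u$ by $\mathcal E\mathbf u$ and using (3.1), we get $\|\mathcal E\mathbf u\|_\Gamma\lesssim\|\mathbf u\|_X$, which proves the lemma in this case. From now on assume $h\le\ell$, and put
$$\eta(\mathbf u)^2=\|\mathbf u\|_X\big(\|\mathbf u\|_X+\|Q\mathbf u\|\big).$$

*Step 1: removing the radial parts.* At each cross point, define on $[0,L]$
$$\alpha_j(t)=\bar U_j(t)-\bar U_1(0)-e^{-t}\big(\bar U_j(0)-\bar U_1(0)\big).$$
Then $\alpha_j(0)=0$, and $\|\alpha'\|\lesssim\|\mathbf u\|_X$ by (6.2) and Lemma 6.1. Obtain $\check U$ from $U$ by subtracting $\alpha_j^\circ$ in each sector $j$. By (6.1),
$$\|\nabla\check U\|+\ell^{-1}\|\check U\|\lesssim\|\mathbf u\|_X.$$
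We claim that the jump $W$ of $\check U$ satisfies
$$\sum_E\int_E\frac{|W|^2}{\xi+h}\,ds\lesssim\|\mathbf u\|_X^2.\tag{6.3}$$
Where $\xi>\rho$, we have $W=Y$ and Lemma 6.1 applies. Near a cross point, with $\bar Y$ the jump of the angular means,
$$W=\begin{cases}(Y-\bar Y)+e^{-t}\bar Y(0),&0<t<L,\\(Y-\bar Y)+(\bar Y(t)-\bar Y(L))+e^{-L}\bar Y(0),&t>L.\end{cases}$$
The measure $ds/(\xi+h)$ is at most $\min\{1,e^{L-t}\}\,dt$, so (6.2) and Lemma 6.1 bound all these terms. Near a vertex on $\partial\Omega$, we again have $W=Y$. There $U$ vanishes on one side of each sector, and it suffices to apply (6.2) to both sides. This proves (6.3).

*Step 2: extending the remaining jump.* Let $\chi=\min\{1,r/h\}$. On each edge,
$$\int_E\frac{|\chi(s)-\chi(s')|^2}{|s-s'|^2}\,ds'\lesssim\frac1{\xi(s)+h}.$$
Consequently
$$|\chi W|_{1/2}^2+\int_E\frac{|\chi W|^2}\xi\,ds\lesssim|W|_{1/2}^2+\int_E\frac{|W|^2}{\xi+h}\,ds.$$
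For $r_0=\min\{\ell,H\}$ we also have $\sum_Er_0^{-1}\|W\|_E^2\lesssim\|\mathbf u\|_X^2$. This follows from (4.6) if $r_0=\ell$, and from (6.3) otherwise. Thus (4.7) provides $Z\in\mathbf H^1$ whose trace on each edge of $\Omega_i$ is $\frac12\chi(\check U_{i'}-\check U_i)$, and for which $\|\nabla Z\|+\ell^{-1}\|Z\|\lesssim\|\mathbf u\|_X$.

*Step 3: the leading part.* Put $\delta_j=\frac12(\alpha_{j+1}-\alpha_{j-1})$. Then $\Theta^{-1/2}\delta=Q\mathbf u-e^{-t}(Q\mathbf u)(0)$ and $\delta(0)=0$. Since $\|\delta\|_\infty^2\le2\|\delta\|\|\delta'\|$, we obtain
$$\|\Theta^{-1/2}\delta-Q\mathbf u\|\lesssim\|\mathbf u\|_X,\qquad\|\delta\|_\infty+\|\delta'\|\lesssim\eta(\mathbf u).\tag{6.4}$$
In sector $j$ of each cross point, define
$$\Phi=\chi\,\delta_j^\circ\Big(\frac\phi{\theta_j}-\frac12\Big),\qquad A=\tfrac12\alpha_j^\circ+\tfrac14(\alpha_{j+1}^\circ+\alpha_{j-1}^\circ),$$
and set both functions to zero elsewhere. The function $N=\check U+Z+A$ satisfies $\|\mathcal IN\|_X\lesssim\|\mathbf u\|_X$.

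For $r\ge h$, the values of $\Phi+A$ on the two sides of sector $j$ are $\frac12(\alpha_j^\circ+\alpha_{j\pm1}^\circ)$. Thus $\Phi+N$ has trace $\frac12(U_i+U_{i'})$ on every edge, except within distance $h$ of a vertex. There the discrepancy is at most $|W|+|\delta_j(L)|$, where the second term is absent on $\partial\Omega$. By (4.2), (6.3) and (6.4),
$$\mathcal H\mathcal E\mathbf u=\mathcal I\Phi+\mathcal IN+\mathbf z,\tag{6.5}$$
where $\mathbf z\in X$ has an interface trace $\mu_{\mathbf z}$ with $h^{-1/2}\|\mu_{\mathbf z}\|_\partial\lesssim\eta(\mathbf u)$.

*Step 4: $\mathcal I\Phi$ is almost discrete harmonic.* Let $\Psi=\delta_j(t)\,\mathbf e_\phi/(\theta_jr)$ for $h<r<\rho$, and let $\Psi=0$ elsewhere. The field $\nabla\Phi-\Psi$ is radial on the annulus, and its norm is $O(\|\delta'\|+\|\delta\|_\infty)$. Lemma 6.2 and (6.4) give
$$\|\nabla\Phi-\Psi\|+\varepsilon(\Phi)\lesssim\eta(\mathbf u),\qquad\|\mathcal I\Phi\|_X\lesssim\|Q\mathbf u\|+\|\mathbf u\|_X.\tag{6.6}$$
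For $\mathbf v\in X$, integration in $\phi$ yields
$$|(\Psi,\nabla V)|=\Big|\sum_{P,j}\int_h^\rho\frac{\delta_j}{\theta_j}\cdot\overline{\big(V|_{\phi=\theta_j}-V|_{\phi=0}\big)}\,\frac{dr}r\Big|\lesssim\|\delta\|_\infty\,h^{-1/2}\|V\|_\partial.$$
By (4.2), $\|V\|_\partial\lesssim\|\mu\|_\partial+h^{1/2}\|\nabla V\|$. Combining these bounds with (4.4), we get
$$|a(\mathcal I\Phi,\mathbf v)|+|a(\mathbf v,\mathcal I\Phi)|\lesssim\eta(\mathbf u)\big(\|\mathbf v\|_X+h^{-1/2}\|\mu\|_\partial\big).\tag{6.7}$$
Now $\mathbf z_0=\mathbf z-(0,\mu_{\mathbf z})$ belongs to $X_0$, so $a(\mathcal H\mathcal E\mathbf u,\mathsf R\mathbf z_0)=0$. Inserting (6.5) and using (2.3) and (6.7), we find $\|\mathbf z\|_X\lesssim\eta(\mathbf u)$.

*Step 5: conclusion.* Expand $S(\mathcal E\mathbf u,\mathcal E\mathbf v)$ using (6.5) for both arguments. The fields $\nabla\Phi-\Psi$ are pointwise orthogonal to the fields $\Psi$. Hence (4.5) and (6.6) give
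$$a(\mathcal I\Phi_{\mathbf u},\mathcal I\Phi_{\mathbf v})=(\Theta^{-1/2}\delta_{\mathbf u},\Theta^{-1/2}\delta_{\mathbf v})+O(\eta(\mathbf u)\eta(\mathbf v)).$$
By (6.4), the first term equals $(Q\mathbf u,Q\mathbf v)$ up to the error allowed in the lemma. The terms pairing $\mathcal I\Phi$ with $\mathcal IN$ are within that error by (6.6). All other terms are $O(\eta(\mathbf u)\eta(\mathbf v))$, by (6.7) and (2.3). Finally,
$$2\eta(\mathbf u)\eta(\mathbf v)\le\|\mathbf u\|_X(\|\mathbf v\|_X+\|Q\mathbf v\|)+\|\mathbf v\|_X(\|\mathbf u\|_X+\|Q\mathbf u\|).\qquad∎$$

### 6.3. Proof of Lemma 5.5

We may assume $L>0$, so that $h<\rho\le\ell$ and $\rho\le H/m^2$. By (6.2) and Lemma 6.1, $\|Q\mathbf u\|\lesssim(1+L)\|\mathbf u\|_X$. If $L$ is at most a constant $L_0$, then $G$ and $\mathcal K$ are bounded and the lemma follows. Let $L>L_0$, with $L_0$ fixed in Step 2, and put $\eta(g)^2=\|g\|_1\|g\|$.

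*Step 1: a radial approximate solution.* For $g\in\mathcal L$, let $w=\Theta^{-1/2}B^T\mathcal Gg$ at each cross point. Let $F_g=w_j^\circ$ in sector $j$, and $F_g=0$ elsewhere. Then
$$(\nabla F_f,\nabla F_g)=(\mathcal Kf,g).\tag{6.8}$$
Since $w'(L)=0$, we have $\|w'\|_\infty^2\le2\|w'\|\|w''\|\lesssim\eta(g)^2$. Apply Lemma 6.2 to $w'$, and use $|w_j(t)|\le t\sup|w_j'|$. This gives
$$\|\nabla F_g-\Pi\nabla F_g\|\lesssim\|g\|,\qquad\varepsilon(F_g)+\rho^{-1/2}\|F_g\|_\partial\lesssim\eta(g).\tag{6.9}$$
Integration by parts in $t$ yields
$$(Q\mathbf v,g)=(\nabla V,\nabla F_g)+\sum_{P,j}\theta_j\bar V_j(0)\cdot\overline{w_j'(0)}.$$
The matrix $B\Theta^{1/2}$ annihilates constant vectors, so $\sum_j\theta_jw_j'(0)=0$ at each cross point. Hence
$$|(Q\mathbf v,g)-(\nabla V,\nabla F_g)|\lesssim\gamma(V)\,\eta(g).\tag{6.10}$$

*Step 2: restoring the primal constraints.* On an edge $E$, let $\varpi=\min\{1,16m^2\xi/|E|\}$. Every $p\in\mathbb P_{2m-1}(E)$ satisfies the Nikolskii and Markov inequalities
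$$\sup|p|^2\le4m^2|E|^{-1}\|p\|_E^2,\qquad\|p'\|_E\lesssim m^2|E|^{-1}\|p\|_E.$$
Consequently $\langle\varpi p,p\rangle_E\ge\frac12\|p\|_E^2$ and $\|(\varpi p)'\|_E\lesssim\rho^{-1}\|p\|_E$. For large $L_0$ it follows that
$$\operatorname{Re}\langle\Pi_\partial(\varpi p),p\rangle_E\ge\big(\tfrac12-Ce^{-L}\big)\|p\|_E^2\ge\tfrac14\|p\|_E^2.$$
Let $J$ be the jump of $F_g$ across $E$. There is then a $p$ with components in the complex span of $\mathcal W_E$ such that $\Pi_\partial(\varpi p)$ and $\Pi_\partial J$ have the same moments against $\mathcal W_E$, and $\|p\|_E\le4\|J\|_E$.

The function $\varpi p$ vanishes at both endpoints. Its first two terms in (4.7) are thus bounded by $C\|\varpi p\|_E\|(\varpi p)'\|_E\lesssim\rho^{-1}\|p\|_E^2$. Extend it into one adjacent subdomain with $r_0=\rho$, choosing the sign that cancels the moments of the jump. Summing over the edges and using (6.9), we obtain $Z_g\in\mathbf H^1$ such that
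$$\|\nabla Z_g\|+\rho^{-1}\|Z_g\|\lesssim\eta(g),\qquad\widehat F_g=F_g+Z_g,\qquad\mathbf j_g=\mathcal I\widehat F_g\in\widetilde X.\tag{6.11}$$
In particular, $\varepsilon(\widehat F_g)\lesssim\eta(g)$ and $\|\nabla\widehat F_g\|\lesssim\|g\|_1$.

*Step 3: the smoothing error.* Let $D_g=\mathcal C\mathbf j_g-\widehat F_g$. By (4.1)–(4.3), $D_g$ has mean zero on each element, and
$$\Pi\nabla D_g=0,\qquad h^{-1}\|D_g\|+\|\nabla D_g\|\lesssim\|g\|_1.$$
The trace inequality on the arcs $r=\rho$ gives
$$\gamma(F)\lesssim\rho^{-1/2}\big(r_0^{-1/2}\|F\|+r_0^{1/2}\|\nabla F\|\big)\qquad(0<r_0\le\rho).$$
Use it with $r_0=\rho$ for $Z_g$ and with $r_0=h$ for $D_g$. Since $\gamma(F_g)=0$ and $\|g\|_1\lesssim(1+L)\|g\|$, we obtain
$$\gamma(\mathcal C\mathbf j_g)\lesssim\eta(g)+e^{-L/2}\|g\|_1\lesssim\eta(g).$$
Moreover, $(\nabla D_f,\nabla F_g)=(\nabla D_f,\nabla F_g-\Pi\nabla F_g)$. Therefore (6.9) and (6.10) give
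$$(Q\mathbf j_f,g)=(\nabla\widehat F_f,\nabla F_g)+O\big(\|f\|_1\|g\|+\eta(f)\eta(g)\big).\tag{6.12}$$

*Step 4: conclusion.* By (4.4), (6.10), (6.11) and Lemma 6.1, every $\mathbf v\in\widetilde X$ satisfies
$$|(g,Q\mathbf v)-a(\mathbf j_g,\mathbf v)|+|(Q\mathbf v,g)-a(\mathbf v,\mathbf j_g)|\lesssim\eta(g)\|\mathbf v\|_X.$$
Let $\mathbf w$ be the solution that defines $Gf$. The first of these bounds, applied to $f$, gives $\|\mathbf w-\mathbf j_f\|_X\lesssim\eta(f)$. The second, with $\mathbf v=\mathbf w-\mathbf j_f$, then gives
$$(Gf,g)=(Q\mathbf j_f,g)+(f,Q\mathbf j_g)-a(\mathbf j_f,\mathbf j_g)+O(\eta(f)\eta(g)).$$
Insert (6.12), its counterpart with $f$ and $g$ exchanged, and (4.5). The main terms add up to
$$(\nabla\widehat F_f,\nabla F_g)+(\nabla F_f,\nabla\widehat F_g)-(\nabla\widehat F_f,\nabla\widehat F_g)=(\nabla F_f,\nabla F_g)-(\nabla Z_f,\nabla Z_g).$$
By (6.8) and (6.11), this is $(\mathcal Kf,g)+O(\eta(f)\eta(g))$. Since $2\eta(f)\eta(g)\le\|f\|_1\|g\|+\|f\|\|g\|_1$, the lemma follows. ∎

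## 7. Comparison with numerical experiments

We have not run new computations. The iteration counts below are taken from [12, Table 2], for $k=1$ and $H=1/6$. We identify Tests I and II with the two velocity fields in the order in which they are listed there. The partition, the stabilizers and the constraints in those tests are of the kind covered here.

| $\zeta$ | $m$ | $\beta$ | $\min\{H/m^2,\beta^{1/4}\}$ | $H/h=4$ | $8$ | $16$ | $20$ |
|---|---|---|---|---|---|---|---|
| $(1,0)$ | 1 | $1$ | 0.167 | 18 | 23 | 28 | 29 |
| $(1,0)$ | 1 | $10^{-8}$ | 0.010 | 8 | 11 | 14 | 15 |
| $(x_2,-x_1)$ | 3 | $1$ | 0.019 | 5 | 7 | 9 | 9 |
| $(x_2,-x_1)$ | 3 | $10^{-8}$ | 0.010 | 5 | 7 | 9 | 9 |

At $\beta=1$, the rotating field shortens the critical length by a factor of nine, and it needs far fewer iterations. Lowering $\beta$ shortens the length by a factor of about seventeen for the constant field, and the counts are roughly halved. For the rotating field the factor is less than two, and the counts do not change.

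This agreement is qualitative. In these runs $L$ is of order one, so the bounded terms in our estimates are not negligible. In particular, the theory does not resolve the difference between the second and fourth rows.

## 8. Concluding remarks

For the two-dimensional method considered here, the large BDDC eigenvalues are determined to leading order by one length and by the angles at the cross points. The velocity field affects this leading order only through the polynomial degree of the weights that it generates. Among partitions with a bounded number of angle sequences, junctions of three equal angles give the smallest leading constant.

The constants in the error terms depend on $\zeta$, so advection-dominated problems are not covered. We also do not treat $k=0$, nonpolynomial weights or three dimensions. The two-sided statements concern eigenvalues; we do not claim a matching lower bound for the number of GMRES iterations.
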